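# Adversarial Self-Supervised Learning under Isoperimetry: Exponential Label Savings with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot guarantees for self-supervised learning usually assume that each class is a cluster, and that a small network can represent the population minimizer of the pretraining loss. We prove an end-to-end guarantee for Adv-SSL that assumes neither. The images may follow any bounded mixture of distributions on $\mathbb R^d$ with log-Sobolev constant $C$. One frozen encoder and a template probe then learn every 1-Lipschitz task to squared error $\delta$ from $d^{C/\delta+o(1)}$ labels, and every method needs $d^{C/\delta-O(1)}$. If a ReLU network of norm $B$ represents the task, then $B^2d^{O(C/\delta)}$ unlabeled images suffice. Every method needs $B^2/d^{10}$ images in total, for all $B$ up to $e^{cd}$. The complexity of the task can therefore be paid for entirely with unlabeled data, and the number of labels falls from exponential to polynomial in the dimension.

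## 1 Introduction

Labels are the expensive part of most datasets. Self-supervised learning tries to move the cost of learning onto unlabeled images. It trains an encoder to agree on two augmented views of an image, freezes it, and fits a simple probe on a few labels. One family of methods prevents collapse by driving the covariance of the outputs toward the identity [2, 3]. Adv-SSL, introduced by Duan, Jiao, Lin, Ma and Yang [1], writes this regularizer as a maximum over a dual matrix.

Duan et al. ask how the downstream error depends on the two sample sizes, and why unlabeled data make a few labels sufficient. Their answer rests on two hypotheses that recur throughout the literature.

Firstly, the classes are assumed to be clusters of the augmentation process [1, 4, 5]. The labels then only have to name the clusters. Spectral analyses [6, 7] cover more tasks, but their label complexity grows with the number of small eigenvalues of the augmentation graph Laplacian. General bounds on this number are exponential in the dimension.

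Secondly, the population minimizer $f^*$ is assumed to be easy to approximate. Either it lies in the hypothesis class [6], or it is Hölder smooth and the rate suffers the curse of dimensionality [1]. Yet $f^*$ depends on the entire image distribution, and may be complicated even when the task is simple.

Without such hypotheses, classical theory is discouraging. Under smoothness alone, in fixed dimension, unlabeled data do not improve the minimax rate [10]. This leaves the following question. *Can pretraining save labels when the task is unrelated to any cluster structure, and if so, exactly how many?*

In this study, we show that the saving in high dimension is exponential. The only geometric condition we need is isoperimetry, in the form of a log-Sobolev inequality.

### 1.1 Contributions

- We prove an oracle inequality for Adv-SSL over norm-constrained ReLU networks (Theorem 1). It involves the approximation of the downstream task, and no approximation of $f^*$. Its label term is polynomial in $d$ and independent of the network.
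- We determine the label complexity of Lipschitz tasks under a log-Sobolev inequality, up to an additive constant in the exponent. Adv-SSL attains it (Corollary 1 and Theorem 2).
- We show that without unlabeled data these tasks need exponentially many labels, and that our quadratic dependence on the network norm is optimal (Theorem 3).

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{clip}$ for the projection onto $[-1,1]$. The letters $c,c',c_1,c_2$ and the symbol $\lesssim$ stand for absolute positive constants. Throughout, $d\ge2$, and $o(1)$ refers to $d\to\infty$.

A probability measure $\mu$ satisfies $\mathrm{LSI}(C)$ if
$$\operatorname{Ent}_\mu(\varphi^2)\le2C\int|\nabla\varphi|^2\,d\mu$$
for all smooth bounded $\varphi$. We use the following standard facts [12].

- $N(0,tI)$ satisfies $\mathrm{LSI}(t)$.
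- The uniform measure on the sphere of radius $\varrho$ in $\mathbb R^q$, $q\ge3$, satisfies $\mathrm{LSI}(\varrho^2/(q-2))$.
- Products preserve the constant, convolutions add the constants, and an $M$-Lipschitz map multiplies the constant by at most $M^2$.

**Definition 1 (ReLU neural networks).** For $L\ge2$, the class $\mathcal{NN}_k(L,\mathcal K,R)$ consists of the maps
$$f(x)=A_L\operatorname{relu}\big(A_{L-1}\cdots\operatorname{relu}(A_0x+b_0)\cdots+b_{L-1}\big)\in\mathbb R^k$$
of any width such that every row of $(A_l,b_l)$, $l<L$, has $\ell_1$ norm at most 1, and
$$\sup_{\|v\|_\infty\le1}|A_Lv|\le\mathcal K,\qquad\sup_x|f(x)|\le R.$$

### 1.3 Organization

Section 2 defines the estimator and Section 3 states its guarantee. Section 4 compares it with all other methods through lower bounds, and Section 5 concludes. The appendices contain related work (A), notation (B), a discussion of the assumptions (C), and the proofs (D to F).

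## 2 Adversarial Self-Supervised Representation Learning

### 2.1 Notations

Images have law $\mu$, supported in the ball $\mathcal X=\{|x|\le\sqrt d\}$, which contains $[0,1]^d$. Unmarked norms and inner products of functions are those of $L^2(\mu)$.

A view of $x$ is
$$\mathtt x=A(x)+\sigma W.$$
Here $A$ is uniform on a finite set $\mathcal A$ of transformations, $W\sim N(0,I_d)$, and $0<\sigma\le1$. Two views $\mathtt x_1,\mathtt x_2$ are independent given $x$. For a bounded scalar or vector function $f$, put
$$\bar f(x)=\mathbb E[f(\mathtt x)\mid x],\qquad\mathcal E(f)=\tfrac12\mathbb E|f(\mathtt x_1)-f(\mathtt x_2)|^2,\qquad\Sigma_f=\mathbb E\,\bar f(x)\bar f(x)^\top.$$

### 2.2 Adversarial self-supervised learning

For an encoder $f:\mathbb R^d\to\mathbb R^{d^*}$, the population risk of [1] is
$$\mathcal L(f)=2\mathcal E(f)+\lambda\|\Sigma_f-I\|_F^2.\tag{1}$$
Draw $n_s$ unlabeled images and two views of each. Let $\widehat\Sigma_f=n_s^{-1}\sum_if(\mathtt x_1^{(i)})f(\mathtt x_2^{(i)})^\top$. The Adv-SSL objective is
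$$\widehat{\mathcal L}(f)=\frac1{n_s}\sum_i\big|f(\mathtt x_1^{(i)})-f(\mathtt x_2^{(i)})\big|^2+\lambda\max_{\|G\|_F\le\|\widehat\Sigma_f-I\|_F}\langle\widehat\Sigma_f-I,G\rangle_F.$$
The maximum equals $\|\widehat\Sigma_f-I\|_F^2$. Given a class $\mathcal F$ and a tolerance $\varepsilon$, let $\hat f\in\mathcal F$ be any measurable choice with
$$\widehat{\mathcal L}(\hat f)\le\inf_{\mathcal F}\widehat{\mathcal L}+\lambda\varepsilon^4/2.\tag{2}$$

**Remark 1 (Differences from [1]).** The loss is unchanged. We add Gaussian noise to the views, measure the output layer in a rotation-invariant norm, and drop the lower bound on $|f|$. Our probe also averages the encoder over views at test time.

## 3 End-to-End Theoretical Guarantee

### 3.1 Problem formulation

A *task* is a law of $(x,y)$ with $x\sim\mu$ and $|y|\le1$. Its regression function is $h(x)=\mathbb E[y\mid x]$. From $n_t$ labeled pairs, independent of the unlabeled sample, we form the template probe
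$$\hat h(x)=\operatorname{clip}\Big(\frac1{n_t}\sum_{i=1}^{n_t}y_i\,\bar f(x_i)^\top\bar f(x)\Big),\qquad f=\hat f.\tag{3}$$
Its error is $\operatorname{Err}(\hat h)=\|\hat h-h\|^2$.

For $y=\pm1$, the excess misclassification rate of $\operatorname{sign}\hat h$ is at most $\sqrt{\operatorname{Err}(\hat h)}$. Applied to class indicators, (3) gives class templates as in [1], weighted by the class frequencies.

### 3.2 Theoretical limitation induced by approximation

The usual analysis bounds $\mathcal L(\hat f)-\mathcal L(f^*)$ by a statistical error plus the approximation error $\inf_{\mathcal F}\mathcal L-\mathcal L(f^*)$. This asks the network to represent every feature of $f^*$, whether or not the task uses it.

We instead compare $\hat f$ with nearby members of $\mathcal F$. Suppose that a small network $g$ is nearly invariant, and that the probe cannot recover it from $\hat f$. Writing $g$ into a spare output direction would then lower the loss. So near-optimality within $\mathcal F$ is enough, however far $\mathcal F$ is from $f^*$.

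Both the existence of a spare direction and the variance of the probe are governed by one quantity.

**Definition 2 (Effective dimension).** $N(\lambda)$ is the least dimension of a subspace $V\subseteq L^2(\mu)$ whose orthogonal projection $\Pi$ satisfies
$$\|\bar g-\Pi\bar g\|^2\le\mathcal E(g)/\lambda\quad\text{for all bounded measurable }g.\tag{4}$$

### 3.3 Assumptions

**Assumption 1 (Isoperimetry).** The law $\mu$ is a mixture of $K$ distributions, each satisfying $\mathrm{LSI}(C)$.

The components may overlap, and need not be related to the labels. They need not have densities or low intrinsic dimension.

**Assumption 2 (Lipschitz augmentations).** Each $A\in\mathcal A$ is $M$-Lipschitz and maps $\mathcal X$ into itself.

We set
$$\gamma=\frac{\sigma^2}{M^2C},\qquad D=d\log\Big(1+\frac{\sqrt d}{\sigma}\Big).$$

### 3.4 End-to-end theoretical guarantee

**Theorem 1.** *Let Assumptions 1 and 2 hold. Choose either*

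*(a) $\lambda=\gamma$ and $N=K$, or*

*(b) $\lambda=(1+\gamma)^r-1$ and $N=e^2K\big((1+\gamma)^4D\big)^r$, for any real $r\ge1$.*

*Let $B\ge1$, $\varepsilon\in(0,1]$ and $d^*>N$. Set $R=\sqrt{d^*}/\varepsilon^2$ and $\mathcal F=\mathcal{NN}_{d^*}(L,BR,R)$. If*
$$n_s\ge c\,B^2Ld^2(1+1/\lambda)^2(d^*)^8\varepsilon^{-24},\tag{5}$$
*then for every task and every $n_t\ge1$,*
$$\sqrt{\mathbb E\operatorname{Err}(\hat h)}\le\inf_{g\in\mathcal{NN}_1(L,B,1)}\Big\{\|h-\bar g\|+\sqrt{\frac{\mathcal E(g)}\lambda}\Big\}+3\sqrt{\frac N{n_t}}+4\varepsilon.\tag{6}$$

We now specialize to the weakest augmentation: $\mathcal A=\{\mathrm{id}\}$ and $\sigma=1/d$. A task is *Lipschitz* if its regression function is given by a 1-Lipschitz $h:\mathbb R^d\to[-1,1]$. It has *complexity at most $B$* if some $g\in\mathcal{NN}_1(L,B,1)$ satisfies
$$\mathbb E\big(g(\mathtt x)-h(\mathtt x)\big)^2\le d^{-4}.$$

**Corollary 1.** *Fix $C,K,L$ and $\rho>1$. Let $B\ge1$, $n_t\ge d^\rho$ and $n_s\ge B^2d^{15\rho}$. With parameters that do not depend on $\mu$ or on the task, Adv-SSL satisfies*
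$$\mathbb E\operatorname{Err}(\hat h)\le\frac C\rho+o(1).$$
*This holds uniformly over all $\mu$ satisfying Assumption 1 and all Lipschitz tasks of complexity at most $B$. The choice $B=d^{cd}$ covers every Lipschitz task.*

**Interpretation of the two sample sizes.** The norm $B$ and the depth $L$ enter the requirement (5) on $n_s$, and are absent from the label term $N/n_t$. A more complicated task thus costs more unlabeled images and no more labels. When $B$ is polynomial in $d$, both sample sizes are polynomial.

**Few-shot learning.** Choice (a) has label term $K/n_t$, whatever the values of $d$ and $d^*$. It suits tasks with $\mathcal E(g)\ll\gamma$, which is the cluster regime. Choice (b) reaches tasks that cut through the components, at the price of a factor $(1+\gamma)^4D$ in labels for each unit of $r$. Neither choice depends on the number of augmentations.

**Domain shift.** Suppose the downstream pairs $(x',y)$ can be coupled with pairs $(x,y)$, where $x\sim\mu$ and $\mathbb E|x-x'|\le w$. Gaussian smoothing makes $\bar f$ Lipschitz with constant $MR/\sigma$. The prediction (3) therefore changes by at most $2MR^2w/\sigma$ on average, and its mean squared prediction error changes by at most $8MR^2w/\sigma$. The tolerated shift does not shrink as $n_s$ or $B$ grows.

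## 4 Comparison with Existing Methods

The next two theorems hold for all estimators, with no limit on computation. The first shows that the constant in Corollary 1 is asymptotically sharp as $\rho$ grows.

**Theorem 2.** *Fix $C\in(0,1]$ and an integer $k\ge2$. There are distributions $\mu$ on $\mathcal X$ satisfying $\mathrm{LSI}(C)$ with the following property. Every estimator that knows $\mu$ and sees $n_t=o(d^k)$ labeled pairs has, on some Lipschitz task,*
$$\mathbb E\operatorname{Err}\ge(1-e^{-k/4})^2\,\frac Ck-o(1).$$

The second shows that the unlabeled images are needed.

**Theorem 3.** *Fix $C\in(0,1]$. Let $d$ be sufficiently large, let $d^5\le B\le e^{c_1d}$, and suppose*
$$n_s+n_t\le B^2/d^{10}.$$
*For every estimator there are a distribution on $\mathcal X$ satisfying $\mathrm{LSI}(C)$ and a Lipschitz task of complexity at most $B$, with noiseless labels, on which $\mathbb E\operatorname{Err}\ge c_2C$.*

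Fix a target error $\delta<c_2C$. Since $k/(1-e^{-k/4})^2\le k+O(1)$, Corollary 1 and Theorems 2 and 3 give the following worst-case label complexity for Lipschitz tasks.

| Unlabeled images | Labels necessary | Labels sufficient for Adv-SSL |
|---|---|---|
| at most $e^{cd}$ | $e^{cd}$ | not applicable |
| at least $d^{c'd}$ | $d^{C/\delta-O(1)}$ | $d^{C/\delta+o(1)}$ |

## 5 Conclusion

Isoperimetry alone lets self-supervised pretraining replace exponentially many labels by polynomially many. Adv-SSL with a template probe attains the optimal exponent, up to an additive constant, without any condition on its population minimizer.

The results are statistical, and we do not show that (2) can be solved efficiently. Among the exponents in (5), only that of $B$ is proved optimal. For the class of all Lipschitz tasks, the number of unlabeled images needed is located only between $e^{cd}$ and $d^{c'd}$.

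## References

[1] C. Duan, Y. Jiao, H. Lin, W. Ma, J. Z. Yang. Adv-SSL: Adversarial self-supervised representation learning with theoretical guarantees. NeurIPS, 2025.

[2] J. Zbontar, L. Jing, I. Misra, Y. LeCun, S. Deny. Barlow Twins: Self-supervised learning via redundancy reduction. ICML, 2021.

[3] J. Z. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. NeurIPS, 2022.

[4] W. Huang, M. Yi, X. Zhao, Z. Jiang. Towards the generalization of contrastive self-supervised learning. ICLR, 2023.

[5] Y. Jiao, W. Ma, D. Sun, H. Wang, Y. Wang. Bringing generative learning to representation learning: Self-supervised transfer learning as distribution matching. arXiv:2502.14424.

[6] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

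[7] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. ICLR, 2024.

[8] N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. ICML, 2022.

[9] J. Z. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. ICLR, 2023.

[10] J. Lafferty, L. Wasserman. Statistical analysis of semi-supervised regression. NIPS, 2007.

[11] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[12] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[13] A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393.

[14] A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513.

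[15] A. Singh, R. Nowak, X. Zhu. Unlabeled data: Now it helps, now it doesn't. NIPS, 2008.

[16] P. Niyogi. Manifold regularization and semi-supervised learning: Some theoretical analyses. JMLR, 2013.

[17] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[18] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math., 2023.

[19] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.

[20] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[21] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[22] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

[23] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

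[24] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[25] T. M. Cover, J. A. Thomas. *Elements of Information Theory.* Wiley, 2006.

[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Related Works

**Self-supervised theory.** HaoChen et al. [6] bound the probe error by the ratio of label leakage to an eigenvalue. The term $\mathcal E(g)/\lambda$ in (6) is its counterpart here. Their finite-sample result assumes realizability. Guarantees that depend on the function class are known for linear classes [8] and under further expressivity conditions [9]. The bounds in [7] grow with an augmentation complexity that can be exponential in $d$. Lemma 4 below depends only on the logarithm of the corresponding trace. Recent label bounds are expressed through the captured posterior energy [13] or through cuts of the augmentation graph [14].

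**Lipschitz regression and unlabeled data.** The closest result is that of Bizeul and Klartag [11]. They prove the rate $\log d/\log n$, up to a universal constant, for log-concave measures under which polynomials approximate Lipschitz functions at the Gaussian rate. No unlabeled data are needed there. We obtain this rate, with its sharp constant, for every log-Sobolev measure on $\mathcal X$, and show that it then requires unlabeled data. The separations in [15, 16] use tasks adapted to the clusters or the manifold of the data. Our class of Lipschitz tasks is the same for every distribution.

**Techniques.** Lemma 3 is Gross's argument [17] run along the heat flow; see also [18]. Lemma 4 adapts the idea behind the $\log\log$ mixing bound of [19]. The spare direction in Lemma 2 is related to optimality certificates in matrix factorization [20] and to the post-processing argument of [21]. Lemmas 6 and 7 follow Barron [22].

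## Appendix B. Notation List

| Symbol | Description |
|---|---|
| $\mu$, $\nu$ | laws of an image and of a view |
| $\bar f$, $\mathcal E(f)$ | average over views; half the alignment loss |
| $\Sigma_f$, $S_f$ | second moment of $\bar f$; the associated operator on $L^2(\mu)$ |
| $N(\lambda)$, $N$ | effective dimension; its upper bound |
| $C$, $K$, $M$ | log-Sobolev constant; number of components; augmentation Lipschitz constant |
| $B$, $R$ | norm of the task network; bound on the encoder output |

## Appendix C. Additional Discussions on Assumptions

Assumption 1 covers every mixture of Lipschitz images of Gaussians in $\mathcal X$, of any latent dimension. This is a bounded version of the manifold model used in [6].

It cannot be weakened to a spectral gap, or to the concentration property called isoperimetry in [23]. Take $J=\lfloor e^{cd}\rfloor$ unit segments from the origin with pairwise angles at least $60^\circ$, and let $\mu$ be uniform on their union. The Cauchy–Schwarz inequality on each segment gives
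$$\operatorname{Var}_\mu\varphi\le\int(\varphi-\varphi(0))^2d\mu\le\int|\nabla\varphi|^2d\mu.$$
The support has diameter at most 2, so Lipschitz functions are also sub-Gaussian.

Let $h(x)=\pm|x|/2$, with an independent random sign on each segment. This function is 1-Lipschitz on the support. With $n_t\le J/2$, at least half of the signs are unseen. The average error is then at least $1/24$, even when $\mu$ is known.

## Appendix D. Proof of Theorem 1

### D.1 Proof sketch

Define a positive semidefinite operator on $L^2(\mu)$ by
$$S_f\varphi=\mathbb E[\varphi\bar f]^\top\bar f.$$
Its nonzero eigenvalues are those of $\Sigma_f$. Before clipping, the probe has mean $S_fh$.

Lemma 1 reduces the theorem to three properties of $S_f$. Lemma 2 derives them from near-optimality within $\mathcal F$. Lemmas 3 and 4 show that $N(\lambda)\le N$, and Lemma 5 controls the statistical error.

### D.2 Sufficient condition of small downstream error

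**Lemma 1.** *Fix $f$, a function $g$ with $|g|\le1$, and $\zeta\in[0,1]$. Suppose that*
$$S_f\preceq(1+\zeta)I,\qquad\langle\bar g,(I-S_f)\bar g\rangle\le\mathcal E(g)/\lambda+\zeta.\tag{7}$$
*Then the probe built on $f$ satisfies*
$$\sqrt{\mathbb E\operatorname{Err}(\hat h)}\le\|h-\bar g\|+\sqrt{\mathcal E(g)/\lambda}+\sqrt{3\zeta}+\|\Sigma_f\|_F/\sqrt{n_t}.$$

*Proof.* Write $S=S_f$. Clipping cannot increase the error, because $|h|\le1$. The unclipped probe is an average of $n_t$ independent functions with mean $Sh$. For independent $x,x'\sim\mu$, its variance in $L^2(\mu)$ is at most
$$n_t^{-1}\mathbb E\big(\bar f(x)^\top\bar f(x')\big)^2=\|\Sigma_f\|_F^2/n_t.$$

For the bias, $0\preceq S\preceq2I$ gives $\|(I-S)h\|\le\|h-\bar g\|+\|(I-S)\bar g\|$. Also
$$(I-S)^2=(I-S)+S(S-I)\preceq(I-S)+2\zeta I.$$
Hence $\|(I-S)\bar g\|^2\le\mathcal E(g)/\lambda+3\zeta$. ∎

### D.3 The effect of minimaxing Adv-SSL

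**Lemma 2.** *Let $\max\{1,N(\lambda)\}\le N<d^*$, and let $\mathcal F$ be as in Theorem 1. Suppose $f\in\mathcal F$ satisfies $\mathcal L(f)\le\inf_{\mathcal F}\mathcal L+\lambda\eta$, where $\zeta:=\sqrt{\eta+6\varepsilon^4}\le1$. Then $\|\Sigma_f\|_F\le3\sqrt N$, and (7) holds for every $g\in\mathcal{NN}_1(L,B,1)$.*

*Proof.* By (1),
$$J(f):=\mathcal L(f)/\lambda-d^*=2\mathcal E(f)/\lambda-2\operatorname{tr}\Sigma_f+\|\Sigma_f\|_F^2.$$
The class $\mathcal F$ contains 0. It is also closed under multiplication by matrices of operator norm at most 1.

*Step 1: the size of $\Sigma_f$.* Let $\Pi$ be as in (4), with rank at most $N$. For any bounded encoder $f'$, applying (4) to each coordinate gives
$$\operatorname{tr}\Sigma_{f'}-\mathcal E(f')/\lambda\le\operatorname{tr}(\Pi S_{f'})\le\sqrt N\,\|\Sigma_{f'}\|_F.\tag{8}$$
Since $J(0)=0$, we obtain
$$\|\Sigma_f\|_F^2-2\sqrt N\|\Sigma_f\|_F\le J(f)\le\eta\le1.$$
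Thus $\|\Sigma_f\|_F\le\sqrt N+\sqrt{N+1}\le3\sqrt N$.

*Step 2: no large eigenvalue.* Suppose $\Sigma_f$ has an eigenvalue $s>1$. Multiply the component of $f$ along its eigenvector by $s^{-1/2}$. The result lies in $\mathcal F$. Its alignment loss is no larger, and its regularizer is smaller by $(s-1)^2$. Hence $s\le1+\sqrt\eta\le1+\zeta$.

*Step 3: freeing a direction.* As $d^*>N$, there is a unit vector $a$ with $\Pi(a^\top\bar f)=0$. By (4), $\|a^\top\bar f\|^2\le\mathcal E(a^\top f)/\lambda$.

Put $f_0=(I-aa^\top)f\in\mathcal F$. Then $S_{f_0}\preceq S_f$ and $\|\Sigma_{f_0}\|_F\le\|\Sigma_f\|_F$. Therefore
$$J(f)-J(f_0)\ge2\mathcal E(a^\top f)/\lambda-2\|a^\top\bar f\|^2\ge0.$$

*Step 4: freeing part of the norm budget.* Put $\beta=R^{-2}=\varepsilon^4/d^*$ and $f_1=\sqrt{1-\beta}\,f_0$. By (8),
$$J(f_1)-J(f_0)\le2\beta\big(\operatorname{tr}\Sigma_{f_0}-\mathcal E(f_0)/\lambda\big)\le6\beta N\le6\varepsilon^4.$$

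*Step 5: inserting the task.* For $t\in[0,1]$, put $f_2=f_1+\sqrt t\,a\,g$, realized by running the two networks in parallel. Their output matrices have orthogonal ranges. The squared norm of the new output layer is thus at most
$$(1-\beta)B^2R^2+B^2=B^2R^2.$$
Likewise $|f_2|^2\le(1-\beta)R^2+1=R^2$. So $f_2\in\mathcal F$.

Orthogonality also gives
$$S_{f_2}=S_{f_1}+t\,\bar g\otimes\bar g,\qquad\mathcal E(f_2)=\mathcal E(f_1)+t\mathcal E(g).$$
Let $\Delta=\langle\bar g,(I-S_f)\bar g\rangle-\mathcal E(g)/\lambda$, and note that $\Delta\le1$. Using $S_{f_1}\preceq S_f$,
$$\begin{aligned}
J(f_2)&=J(f_1)+2t\big(\mathcal E(g)/\lambda-\|\bar g\|^2+\langle\bar g,S_{f_1}\bar g\rangle\big)+t^2\|\bar g\|^4\\
&\le J(f)+6\varepsilon^4-2t\Delta+t^2.
\end{aligned}$$
The left side is at least $J(f)-\eta$. Taking $t=\max\{\Delta,0\}$ yields $\Delta\le\zeta$. ∎

### D.4 Upper bound of $N(\lambda)$

Let $\nu$ be the law of a view. Regard $Pg=\bar g$ as an operator from functions on $(\mathbb R^d,\nu)$ to functions on $(\mathcal X,\mu)$.

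**Lemma 3.** *Let $\mu$ satisfy $\mathrm{LSI}(C)$ and let Assumption 2 hold. If $p>1$ and $q-1=(1+\gamma)(p-1)$, then $P$ and its adjoint $P^*$ are contractions from $L^p$ to $L^q$.*

*Proof.* It suffices to treat $g$ bounded between two positive constants. First take a single transformation $A$, and put $C'=M^2C$. For $0\le t\le\sigma^2$, let $\nu_t$ be the law of $A(x)+\sqrt tW$. It satisfies $\mathrm{LSI}(C'+t)$. Define
$$u_t(z)=\mathbb E\,g\big(z+\sqrt{\sigma^2-t}\,W\big),\qquad p_t=1+(p-1)\frac{C'+\sigma^2}{C'+t},$$
and let $F(t)=\|u_t\|_{L^{p_t}(\nu_t)}$.

We have $\partial_tu_t=-\frac12\Delta u_t$ and $\partial_t\nu_t=\frac12\Delta\nu_t$. Differentiating on $(0,\sigma^2)$ gives
$$F^{p_t}(\log F)'=\frac{p_t'}{p_t^2}\operatorname{Ent}_{\nu_t}(u_t^{p_t})+\frac{p_t-1}2\int u_t^{p_t-2}|\nabla u_t|^2\,d\nu_t.$$
By the log-Sobolev inequality, the entropy is at most $(C'+t)p_t^2/2$ times the last integral. Since $p_t'=-(p_t-1)/(C'+t)$, the right side is nonnegative. The function $F$ is continuous at both endpoints, so $F(0)\le F(\sigma^2)$. This is the claim for one transformation.

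For $m$ transformations, $P=m^{-1}\sum_iP_i$ and $\nu=m^{-1}\sum_i\nu^{(i)}$. The triangle inequality and Jensen's inequality give
$$\|Pg\|_{L^q(\mu)}\le\frac1m\sum_i\|g\|_{L^p(\nu^{(i)})}\le\|g\|_{L^p(\nu)}.$$
Finally, the conjugate exponents satisfy $p^*-1=(1+\gamma)(q^*-1)$. Duality gives the claim for $P^*$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, $N(\lambda)\le N$ for both choices in Theorem 1.*

*Proof.* Suppose first that $K=1$.

*Step 1: a crude trace bound.* Let $\kappa(\mathtt x\mid x)$ be the density of a view of $x$, and put $T=PP^*$. Then
$$\operatorname{tr}T=\int\frac{\int\kappa(\mathtt x\mid x)^2\,d\mu(x)}{\int\kappa(\mathtt x\mid x)\,d\mu(x)}\,d\mathtt x\le\int\sup_x\kappa(\mathtt x\mid x)\,d\mathtt x\le\Big(1+\frac{2\sqrt d}{\sigma\sqrt{2\pi}}\Big)^d\le e^D.$$
The middle inequality holds because all Gaussian centers lie in $[-\sqrt d,\sqrt d]^d$, and the supremum over this cube factorizes over coordinates.

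Thus $T$ is a Markov operator with eigenvalues $\tau_j\in[0,1]$ and orthonormal eigenfunctions $\psi_j$. Its kernel $T_x(x')\ge0$ satisfies
$$\|T_x\|_1=1,\qquad\mathbb E_x\|T_x\|_2^2=\operatorname{tr}T^2\le e^D.$$

*Step 2: the subspace.* Let $\tau=1/(1+\lambda)$, $V=\operatorname{span}\{\psi_j:\tau_j>\tau\}$ and $n=\dim V$. The singular value decomposition of $P$ gives $\bar g=\sum_j\sqrt{\tau_j}\,g_j\psi_j$ with $\sum_jg_j^2\le\|g\|^2_{L^2(\nu)}$. Hence
$$\mathcal E(g)=\|g\|_{L^2(\nu)}^2-\|\bar g\|^2\ge\sum_j(1-\tau_j)g_j^2\ge\lambda\sum_{\tau_j\le\tau}\tau_jg_j^2.$$
So $V$ satisfies (4), and it remains to bound $n$.

*Step 3: choice (a).* Apply Lemma 3 with $p=2$ to $1+sg$, where $g$ is bounded and $\int g\,d\nu=0$. Expanding to second order in $s$ gives
$$(1+\gamma)\|\bar g\|^2\le\|g\|^2_{L^2(\nu)}.$$
So $n=1$ when $\lambda=\gamma$.

*Step 4: choice (b).* Let
$$k=\Big\lceil\frac{\log D}{2\log(1+\gamma)}\Big\rceil,\qquad q=1+(1+\gamma)^{2k}\ge\max\{2,D\}.$$
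By Lemma 3, $T^k$ is a contraction from $L^2$ to $L^q$. Each $\varphi\in V$ equals $T^k\varphi'$ for some $\varphi'$ with $\|\varphi'\|_2\le\tau^{-k}\|\varphi\|_2$. Therefore
$$\|\varphi\|_q\le\tau^{-k}\|\varphi\|_2\quad\text{for all }\varphi\in V.$$

We apply this to $Q_x=\sum_{\tau_j>\tau}\psi_j(x)\psi_j\in V$, which satisfies $\mathbb E_x\|Q_x\|_2^2=n$. Interpolation between $L^1$ and $L^2$ gives $\|T_x\|_{q^*}\le\|T_x\|_2^{2/q}$. The inequalities of Hölder, Cauchy–Schwarz and Jensen then yield
$$\begin{aligned}
n\tau\le\mathbb E_x\langle Q_x,T_x\rangle&\le\tau^{-k}\,\mathbb E_x\big[\|Q_x\|_2\|T_x\|_2^{2/q}\big]\\
&\le\tau^{-k}\sqrt n\,\big(\mathbb E_x\|T_x\|_2^2\big)^{1/q}\le e\,\tau^{-k}\sqrt n.
\end{aligned}$$
Since $\tau^{-1}=(1+\gamma)^r$, we conclude that
$$n\le e^2(1+\gamma)^{r(2k+2)}\le e^2\big((1+\gamma)^4D\big)^r.$$

*Step 5: mixtures.* Let $\mu=\sum_{i\le K}w_i\mu_i$, and let $V_i$ be the subspace constructed for $\mu_i$. The diagonal map embeds $L^2(\mu)$ isometrically in $\bigoplus_iL^2(w_i\mu_i)$. The quantity $\mathcal E(g)$ is linear in $\mu$. So the squared distance from $\bar g$ to $\bigoplus_iV_i$ is at most $\mathcal E(g)/\lambda$. Projecting $\bigoplus_iV_i$ orthogonally onto $L^2(\mu)$ increases neither this distance nor the dimension. ∎

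### D.5 Upper bound of the statistical error

**Lemma 5.** *For $\mathcal F$ as in Theorem 1,*
$$\mathbb E\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal L(f)|\lesssim(1+\lambda)(d^*)^2R^4Bd\sqrt{L/n_s}.$$

*Proof.* Every coordinate of $f$ lies in $\mathcal G=\mathcal{NN}_1(L,BR,R)$. We use the bound of [24] for networks with $\ell_1$-bounded rows, treating the biases as weights on a constant input. It says that the Rademacher complexity of $\mathcal G$ on points $z_1,\dots,z_n$ is at most
$$\frac{c\,BR}n\sqrt{L+\log(d+1)}\,\Big(\max\Big\{n,\ \max_j\sum_iz_{ij}^2\Big\}\Big)^{1/2}.$$
As $\mathbb E|\mathtt x|^2\le2d$, its expectation on $n_s$ independent views is $\lesssim BRd\sqrt{L/n_s}$.

Write $ab=\frac14\{(a+b)^2-(a-b)^2\}$, and apply symmetrization and the contraction principle. The empirical means of $g(\mathtt x_1)g'(\mathtt x_2)$ and of $(g(\mathtt x_1)-g(\mathtt x_2))^2$ then have expected uniform deviation over $g,g'\in\mathcal G$ at most
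$$\Delta_s\lesssim BR^2d\sqrt{L/n_s}.$$

The alignment term contributes at most $d^*\Delta_s$. For the regularizer,
$$\big|\|\widehat\Sigma_f-I\|_F^2-\|\Sigma_f-I\|_F^2\big|\le2(R^2+\sqrt{d^*})\|\widehat\Sigma_f-\Sigma_f\|_F.$$
The expected supremum of the last norm is at most $(d^*)^2\Delta_s$, and $\sqrt{d^*}\le R^2$. ∎

### D.6 The proof of primary theorem

*Proof of Theorem 1.* Let $\eta=(\mathcal L(\hat f)-\inf_{\mathcal F}\mathcal L)/\lambda$. By (2), Lemma 5 and (5),
$$\mathbb E\eta\le\frac{\varepsilon^4}2+c'(1+1/\lambda)(d^*)^4\varepsilon^{-8}Bd\sqrt{L/n_s}\le\varepsilon^4.$$
Put $\zeta=\sqrt{\eta+6\varepsilon^4}$, fix $g\in\mathcal{NN}_1(L,B,1)$, and condition on the unlabeled sample. If $\zeta\le1$, Lemmas 1, 2 and 4 give
$$\sqrt{\mathbb E[\operatorname{Err}(\hat h)\mid\hat f]}\le\|h-\bar g\|+\sqrt{\mathcal E(g)/\lambda}+3\sqrt{N/n_t}+2\sqrt\zeta.$$
If $\zeta>1$, the same bound holds because $\operatorname{Err}\le4$.

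Now take the $L^2$ norm over the unlabeled sample. Since $\mathbb E\zeta\le\sqrt7\,\varepsilon^2$, the last term contributes at most $4\varepsilon$. ∎

*Proof of Corollary 1.* Use choice (b) with
$$r=\rho-(\log d)^{-1/2},\qquad\varepsilon=1/\log d,\qquad d^*=\lfloor N\rfloor+1.$$
Here $\gamma=1/(Cd^2)$, $\lambda\ge r\gamma$ and $D\lesssim d\log d$. Hence $N=o(d^\rho)$. The right side of (5) is at most $B^2d^{8\rho+6+o(1)}$, which is less than $B^2d^{15\rho}$ for large $d$.

Let $g$ witness the complexity of $h$. Then
$$\|h-\bar g\|\le\sigma\sqrt d+d^{-2}=o(1).$$
The Gaussian Poincaré inequality gives $\mathcal E(h)\le\sigma^2$. Since $\sqrt{\mathcal E}$ is a seminorm dominated by the $L^2(\nu)$ norm, $\sqrt{\mathcal E(g)}\le d^{-1}+d^{-2}$. So
$$\mathcal E(g)/\lambda\le(1+1/d)^2\,C/r,$$
and (6) gives the bound. The last assertion is Lemma 7. ∎

## Appendix E. Proofs of the Lower Bounds

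### E.1 Proof of Theorem 2

*The distribution.* Let $q=\lfloor d/k\rfloor$ and $\varrho=\sqrt{C(q-2)}$. Let $x=(x_1,\dots,x_k)$ have independent blocks, each uniform on the sphere of radius $\varrho$ in $\mathbb R^q$. Set any remaining coordinates to zero. This law $\mu$ is supported in $\mathcal X$ and satisfies $\mathrm{LSI}(C)$.

*A random polynomial.* For a standard Gaussian tensor $\xi\in(\mathbb R^q)^{\otimes k}$, put
$$H(x)=\sqrt{C/k}\;\varrho^{-k}\,\xi\cdot(x_1\otimes\cdots\otimes x_k).$$
At a fixed point of the support, $H(x)\sim N(0,C/k)$. Each $|\nabla_{x_l}H(x)|^2$ has the law of $\chi^2_q/(k(q-2))$. Thus $|\nabla H(x)|\to1$ in probability.

Let $\|\xi\|_*$ be the maximum of $\xi\cdot(v_1\otimes\cdots\otimes v_k)$ over unit vectors. A union bound over $1/(2k)$-nets of the spheres gives $\|\xi\|_*=O_P(\sqrt q)$. At all points within distance 2 of the support,
$$\|\nabla^2H\|_{\mathrm{op}}\le k^2\varrho^{-k}(\varrho+2)^{k-2}\|\xi\|_*=O_P(q^{-1/2}).$$

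*Making it Lipschitz.* Fix $\theta>0$. Let $E$ be the set of points $x$ of the support such that $|\nabla H|\le1+\theta$ on the ball of radius 2 around $x$. The two estimates above give $\mathbb E\mu(E)\to1$.

The function $H_0=\operatorname{clip}(H/(1+\theta))$ is 1-Lipschitz on $E$. For pairs within distance 2 this follows from the gradient bound, and for other pairs from $|H_0|\le1$. Its extension
$$h_\xi(x)=\min\Big\{1,\ \inf_{x'\in E}\big(H_0(x')+|x-x'|\big)\Big\}$$
is 1-Lipschitz and takes values in $[-1,1]$.

For $Z\sim N(0,v)$, we have $\mathbb E(|Z|-1)_+^2\le ve^{-1/(2v)}$. As $C\le1$, it follows that
$$\big(\mathbb E\|h_\xi-H\|^2\big)^{1/2}\le\sqrt{C/k}\,e^{-k/4}+\theta+o(1).\tag{9}$$

*The information bound.* Let the labels be $\pm1$ with conditional mean $h_\xi$. The images are independent of $\xi$, so the data carry at most $n_t$ bits about $\xi$. The Gaussian rate–distortion bound [25] says that an estimate of a standard Gaussian vector in $\mathbb R^n$, sharing at most $b$ bits of information with it, has mean squared error at least $n4^{-b/n}$.

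The $q^k$ monomials of $H$ are orthogonal in $L^2(\mu)$ and have equal norms. Every estimator therefore satisfies
$$\mathbb E\|\hat h-H\|^2\ge\frac Ck\,4^{-n_t/q^k}=\frac Ck-o(1).$$
Combine this with (9) by the triangle inequality, and let $\theta\to0$. The worst-case error is at least the average over $\xi$. ∎

### E.2 Proof of Theorem 3

We hide the label in a direction that turns rapidly as the rest of the image varies.

Let $n=n_s+n_t$, $t=\lfloor\log_2(B^2/d^8)\rfloor$ and $\ell=d-t$. For small $c_1$, we have $1\le t\le d/2$. Also $n2^{-t}\le2d^{-2}$.

*Step 1: a random vector field.* For $z\in\mathbb R^t$, define
$$\Psi(z)=2^{-t/2}\big(\cos(\omega\cdot z)-\sin(\omega\cdot z)\big)_{\omega\in\{\pm1\}^t},\qquad U(z)=\ell^{-1/2}\,\Xi\,\Psi(z),$$
where $\Xi$ is an $\ell\times2^t$ standard Gaussian matrix. Pairing $\omega$ with $-\omega$ shows that, for unit vectors $e,e'$,
$$|\Psi(z)|=1,\qquad|\partial_e\Psi(z)|=1,\qquad|\partial_e\partial_{e'}\Psi(z)|^2=\mathbb E_\omega(\omega\cdot e)^2(\omega\cdot e')^2\le3.$$
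For $z$ uniform on $[0,2\pi]^t$, we also have $\mathbb E\,\Psi(z)\Psi(z)^\top=2^{-t}I$.

Call $z$ *good* if
$$\tfrac12\le|U(z)|\le\tfrac32\qquad\text{and}\qquad\sup_{|z'-z|\le1}\|\nabla U(z')\|_{\mathrm{op}}\le8.$$
The supremum is that of the Gaussian process $v^\top\nabla U(z')e$, indexed by $|v|,|e|,|z'-z|\le1$. By the bounds on $\Psi$, its increments have standard deviation at most
$$\ell^{-1/2}\big(|v-\tilde v|+|e-\tilde e|+\sqrt3\,|z'-\tilde z'|\big).$$
This is at most $\sqrt{5/\ell}$ times the Euclidean distance between the indices. The Sudakov–Fernique inequality [26] therefore bounds the expected supremum by
$$\sqrt{5/\ell}\,(\sqrt\ell+2\sqrt t)<7.$$
The variances are at most $1/\ell$, and $\ell|U(z)|^2\sim\chi^2_\ell$. Gaussian concentration gives
$$\mathbb P(z\text{ is not good})\le e^{-cd}\quad\text{for each fixed }z.\tag{10}$$

On the good set, $U$ is 8-Lipschitz. For pairs within distance 1 this follows from the gradient bound, and for other pairs from $|U|\le3/2$. By Kirszbraun's theorem and projection onto a ball, there is an 8-Lipschitz $\tilde U:\mathbb R^t\to\mathbb R^\ell$ with $|\tilde U|\le2$ that equals $U$ on the good set.

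*Step 2: the distribution and the task.* Put $a=\sqrt C/30$. Let $\mu$ be the law of
$$x=(x_1,x_2)=a\big(z,\ u\tilde U(z)\big),\qquad(z,u)\text{ uniform on }[0,2\pi]^t\times[-1,1].$$
The pair $(z,u)$ is a $\sqrt{2\pi}$-Lipschitz image of a standard Gaussian, and the displayed map is $11a$-Lipschitz. So $\mu$ satisfies $\mathrm{LSI}(C)$. It is supported in $\mathcal X$.

Let $\pi$ be the projection onto the ball of radius 2 in $\mathbb R^\ell$. Define
$$y=h(x)=\frac a{20}\,\pi(x_2/a)^\top\tilde U(x_1/a).$$
Then $|h|\le1$, and the Lipschitz constant of $h$ is at most $(2+16)/20$. On the support of $\mu$,
$$h(x)=\frac a{20}\,u\,|\tilde U(z)|^2.$$

*Step 3: the complexity of the task.* Consider a view $\mathtt x=x+\sigma W$ with $\sigma=1/d$, and write $W=(W_1,W_2)$. Call the view *regular* if $z$ and $z+\sigma W_1/a$ are good and $\sigma|W|\le a/2$. By (10), Markov's inequality and the law of large numbers, with probability $1-o(1)$ over $\Xi$,
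$$\mathbb P(\mathtt x\text{ is not regular}\mid\Xi)\le d^{-5},\qquad\sum_{j,\omega}|\Xi_{j\omega}|\le\ell\,2^t.\tag{11}$$

Let $w=(w_1,w_2)$ be a regular view. Then $|w|\le2\sqrt d$, $|w_2|\le2a$, and $h(w)=w_2^\top U(w_1/a)/20$. Since $|d\sin(s/d)-s|\le|s|^3/(6d^2)$, this value is within $d^{-2}/4$ of
$$h^\circ(w)=\frac d{20}\sum_{j\le\ell}\sin(w_{2,j}/d)\,U_j(w_1/a).$$

The function $h^\circ$ is a combination of cosines whose frequencies have norm at most $1+\sqrt d/a$. Under (11), its coefficients have absolute sum at most $d^{3/2}2^{t/2}$. Lemma 6 gives a network $g$ with $|g|\le1$ that is within $d^{-2}/2$ of $h$ at all regular views. For large $d$, its norm is
$$O\big(a^{-2}d^{7/2}2^{t/2}\big)\le d^42^{t/2}\le B.$$
Moreover,
$$\mathbb E\big(g(\mathtt x)-h(\mathtt x)\big)^2\le d^{-4}/4+4d^{-5}\le d^{-4}.$$
So the task has complexity at most $B$ whenever (11) holds.

*Step 4: the label cannot be predicted.* Consider the ideal model with images $a(z,uU(z))$ and labels $au|U(z)|^2/20$. Reveal $(z_i,u_i,U(z_i))$ for all $n$ training images, and let $(z,u)$ generate the test image $x$.

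Let $s$ be the squared norm of the projection of $\Psi(z)$ onto the span of the vectors $\Psi(z_i)$. Given $z$ and the revealed data,
$$U(z)\sim N\big(b,(1-s)I/\ell\big),\qquad\text{where}\quad\mathbb E|b|^2=\mathbb E s\le n2^{-t}\le2d^{-2}.$$
The conditional laws of $U(z)$ and $-U(z)$ have total variation distance at most $|b|\sqrt{\ell/(1-s)}$. This tends to zero in probability.

The sign of $u$ is an independent fair coin, and it enters $x$ only through $uU(z)$. Hence every estimator satisfies
$$\mathbb P\big(u\,\hat h(x)\le0,\ |u|\ge\tfrac12\big)\ge\tfrac14-o(1).$$

For small $c_1$, (10) shows that $z,z_1,\dots,z_n$ are all good with probability $1-o(1)$. So there is a fixed $\Xi$ satisfying (11) for which the displayed event holds, and all these points are good, with probability at least $1/5$.

On that event, the ideal data coincide with the data of Step 2, and
$$|\hat h(x)-h(x)|\ge|h(x)|\ge a/160.$$
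Thus $\mathbb E\operatorname{Err}\ge a^2/(5\cdot160^2)=c_2C$. ∎

## Appendix F. Auxiliary Lemmas

**Lemma 6.** *Let $\varphi(x)=\int\cos(\omega\cdot x+b)\,d\alpha(\omega,b)$ for a signed measure $\alpha$ with $\Lambda=\int(1+|\omega|)^2\,d|\alpha|<\infty$. On $\{|x|\le2\sqrt d\}$, the function $\operatorname{clip}\varphi$ is a uniform limit of members of $\mathcal{NN}_1(L,24d\Lambda+3,1)$.*

*Proof.* Put $s=\omega\cdot x$ and $s_0=2\sqrt d\,|\omega|$, so that $|s|\le s_0$. Taylor's formula gives
$$\cos(s+b)=\cos(b-s_0)-\sin(b-s_0)(s+s_0)_+-\int_{-s_0}^{s_0}\cos(v+b)(s-v)_+\,dv.$$
Each $(s-v)_+$ is a normalized ReLU unit times a coefficient of size at most $3\sqrt d\,|\omega|$. So the cosine is a uniform limit of networks with one hidden layer and norm at most $12d(1+|\omega|)^2$. Discretizing $\alpha$ gives such networks $g$ for $\varphi$, with norm at most $12d\Lambda$.

The identity
$$\operatorname{clip}g=(g+1)_+-(g-1)_+-1$$
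adds one layer and raises the norm to at most $24d\Lambda+3$. Any remaining layers can be taken to be the identity. ∎

**Lemma 7.** *For large $d$, every Lipschitz task has complexity at most $d^{cd}$.*

*Proof.* Let $\varphi$ be the convolution of $h\,\mathbb 1\{|x|\le3\sqrt d\}$ with $N(0,d^{-6}I)$. On $\{|x|\le2\sqrt d\}$, we have $|\varphi-h|\le2d^{-5/2}$.

The Fourier transform of $\varphi$ is bounded in modulus by $(6\sqrt d)^d\exp(-d^{-6}|\omega|^2/2)$. So Lemma 6 applies with $\Lambda\le d^{c'd}$. A view leaves the ball of radius $2\sqrt d$ with probability at most $e^{-d}$. The resulting network therefore has mean squared error at most $d^{-4}$. ∎
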